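# STRONGLY CONVEX C² SUPERPOSITIONS ARE COMPOSED CONVEX FUNCTIONS ON COMPACT CONVEX SETS, WITH APPLICATIONS TO STABLE STRONG DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conjugate duality for composed problems assumes that outer functions are convex and increasing and that inner mappings are cone-convex. We show that, for smooth strongly convex data on compact convex sets, these assumptions can be met by rewriting the data. Let $f$ be built from affine maps and arbitrary $C^2$ functions of at most $d$ variables, and let its Hessian be positive definite on a compact convex set $D\subset\mathbb R^n$. Then $f$ is exactly equal on $D$ to a finite expression made of sums, maxima and monotone convex compositions whose pieces have at most $d+1$ variables. The number $d+1$ is optimal for every $d$, and no bound holds if $f$ is merely convex. The number drops to $d$ if minimization over auxiliary variables is allowed, and to $1$ for elementary functions. Under Slater's condition, programs with such data therefore have stable strong duality with a dual that uses only the support function of $D$ and conjugates of functions of at most $d$ variables. A similar result holds for nonconvex programs of this kind with compact feasible set, on compact sets of perturbations that have a unique nondegenerate minimizer.

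**Keywords:** *composed convex functions, DC programs, Fenchel–Lagrange duality, stable strong duality, superpositions.*

## 1. Introduction

A dual problem is most useful when it can be assembled from the conjugates of simple parts of the data. This is the purpose of the calculus of composed convex functions (Combari et al., 1994; Bot et al., 2009; Burke et al., 2021). In this line, Dang and Tran (2026) consider

$$\text{(CCP)}\qquad \inf_{(H\circ K)(x)\in -T_+}\,[(f\circ F)(x)+g(x)]$$

and its dual

$$\text{(CCD)}\qquad \sup_{\gamma,\ \kappa,\ \lambda\in T_+^*}\Big\{\inf_x[\gamma F(x)+g(x)+\kappa K(x)]-f^*(\gamma)-(\lambda H)^*(\kappa)\Big\}.$$

They characterize strong duality under linear perturbations by a closedness condition. As is customary, they assume that $f$ and $H$ are convex and increasing and that $F$ and $K$ are cone-convex. The same composition rule underlies disciplined convex programming (Grant et al., 2006) and input convex neural networks (Amos et al., 2017).

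These assumptions concern the way a function is written. For example, $4|x|^2+\sin(x_3+x_1x_2)$ is strongly convex on $[-1,1]^3$, but its formula violates the rule and (CCD) has a gap (Subsection 5.3). One could treat the whole function as a single piece, but computing its conjugate is then the original problem. This leads to the following question.

*If a convex function is composed of pieces of few variables, can it be recomposed from convex pieces of few variables in accordance with the rule?*

Earlier results answer neighbouring questions. Vielma (2026) studies duality for a given composition without cone-convexity. Compositions of DC functions are locally DC (Hartman, 1959), but a concave part remains. Input convex networks approximate convex functions (Chen et al., 2019), while a convex ReLU network need not be input convex in its own architecture (Gagneux et al., 2025).

The closest exact results are those of Helton and Nie (2010) and Scheiderer (2025). They represent compact, smooth, positively curved convex semialgebraic sets as projections of semidefinite or second-order cone systems. They need algebraic data and auxiliary variables. Saunderson (2020) gives obstructions to representations by low-dimensional cones, based on facial structure.

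Our contributions concern functions $f$ built from $C^2$ pieces of at most $d$ variables. In the first three items, $\nabla^2f$ is positive definite on a compact convex set $D\subset\mathbb R^n$.

- On $D$, the function $f$ can be recomposed according to the rule, exactly and without auxiliary variables, from pieces of at most $d+1$ variables (Theorem 1). Pieces of one variable suffice for elementary functions (Theorem 6). Sums and maxima are not counted as pieces.
- With auxiliary variables, pieces of $d$ variables suffice and no nesting of pieces is needed (Theorem 2). Without them, $d+1$ is optimal for every $d$ (Theorem 3).
- Feasible programs with such data have a gap-free dual assembled from the new pieces. Stable strong duality holds under Slater's condition (Theorem 4).
- If the Hessian is only semidefinite, Theorem 1 fails with any bound in place of $d+1$ (Proposition 1). Nonconvex programs with compact feasible set still have an exact dual of the same form on compact sets of nondegenerate perturbations (Theorem 5).

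The new pieces are obtained from the old ones by polynomial operations and truncation. They do not come from a fixed list, and we do not estimate their number.

Section 2 contains definitions and a gluing lemma. Section 3 proves the recomposition theorems and their sharpness. Section 4 derives stable strong duality. Section 5 treats nonconvex programs, elementary functions and an example.

## 2. Preliminaries

All spaces are finite-dimensional, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is the open ball. A $C^2$ function is called *flat* if its value, gradient and Hessian vanish at $0$.

**Definition 1.** Let $d\ge1$. A function $f$ on an open subset of $\mathbb R^n$ is a *superposition of order $d$* if, near each point, it has the form

$$f(x)=\ell(x,y_1,\dots,y_N),\qquad y_j=\psi_j\big(A_j(x,y_1,\dots,y_{j-1})\big).\tag{1}$$

Here $\ell$ and the $A_j$ are affine, and each $\psi_j$ is a function of at most $d$ variables that is $C^2$ near the value of its argument.

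No convexity or monotonicity is required. Since $4ab=(a+b)^2-(a-b)^2$, these functions form an algebra.

**Definition 2.** The class $\mathcal C_m$ of *composed convex functions of order $m$* is the smallest class of functions $\mathbb R^n\to\mathbb R$ with the following properties.

- It contains the affine functions and is closed under finite sums and finite maxima.
- It contains $\theta(u_1,\dots,u_k)$ whenever $k\le m$, $u_i\in\mathcal C_m$, and the *piece* $\theta:\mathbb R^k\to\mathbb R$ is convex and nondecreasing in each variable whose argument $u_i$ is not affine.

The second property is the composition rule of (CCP), with a product of copies of $\mathbb R_+$ and $\{0\}$ as the ordering cone. All members of $\mathcal C_m$ are convex.

**Definition 3.** The class $\mathcal M_d$ consists of the functions $g(x)=\min_zG(x,z)$, with the minimum attained for every $x\in\mathbb R^n$, where

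$$G(w)=\max_{k\in I}\Big[b_k(w)+\sum_{j=1}^N\beta_{kj}\,\theta_j(A_jw)\Big],\qquad w=(x,z).\tag{2}$$

Here $I$ is finite, $b_k$ and $A_j$ are affine, $\beta_{kj}\ge0$, and each $\theta_j$ is a finite convex function of at most $d$ variables.

Thus $g(x)$ is the least $t$ allowed by the composed constraint $G(x,z)\le t$. Functions of the form (2) are closed under nonnegative linear combinations and finite maxima. So is $\mathcal M_d$, by taking separate auxiliary variables.

We use three standard facts.

**(F1)** *Alexandrov's theorem* (Rockafellar & Wets, 1998, Theorem 13.51). A finite convex function $v$ is differentiable at almost every $x$, and at almost every $x$ there is a matrix $H\succeq0$ such that $\nabla v(y)=\nabla v(x)+H(y-x)+o(|y-x|)$ along the points $y$ of differentiability. We call such an $x$ an *Alexandrov point*.

**(F2)** A convex function that is differentiable at a point is strictly differentiable there. A map $\mathbb R^n\to\mathbb R^n$ with an invertible strict derivative at a point is a bi-Lipschitz homeomorphism between neighbourhoods of that point and its image.

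**(F3)** *Finsler's lemma.* If a quadratic form is positive definite on the common kernel of linear forms $l_1,\dots,l_N$, then adding $C\sum l_j^2$ makes it positive definite for large $C$.

We say that a class $\mathcal K$ *supports $f$ at $x_0$ with radius $r>0$* if, for every $\eta>0$, some $g\in\mathcal K$ satisfies

(i) $g=f$ on a neighbourhood of $x_0$;

(ii) $g\le f$ on $B(x_0,r)$;

(iii) $g(x)\le f(x_0)+\langle\nabla f(x_0),x-x_0\rangle+\eta|x-x_0|$ for all $x\in\mathbb R^n$.

**Lemma 1.** *Let $\mathcal K$ be closed under finite maxima. Let $f$ be $C^2$ near a compact convex set $D$, with $\nabla^2f\succ0$ on $D$. If $\mathcal K$ supports $f$ at every point of $D$, then $f$ agrees on $D$ with a member of $\mathcal K$.*

*Proof.* There is $c>0$ such that

$$f(x)\ge f(x_0)+\langle\nabla f(x_0),x-x_0\rangle+c|x-x_0|^2\qquad(x,x_0\in D).$$

For $x_0\in D$ with radius $r$, take the function $g$ that corresponds to $\eta=cr$. By (ii) and (iii), $g\le f$ on $D$. Finitely many of the neighbourhoods in (i) cover $D$, and the maximum of the corresponding functions equals $f$ on $D$. □

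## 3. Convex recomposition of smooth superpositions

### 3.1. One additional variable suffices

Fix $m\ge1$. We work with germs at a point, which we take to be $0\in\mathbb R^n$.

If $\theta$ is convex and $C^1$ near $t_0$, its *truncation* for small $\tau>0$ is

$$\theta^\tau(t)=\max_{|t'-t_0|\le\tau}\big[\theta(t')+\langle\nabla\theta(t'),t-t'\rangle\big].$$

This is a finite convex function that equals $\theta$ near $t_0$. It is nondecreasing in each variable in which $\theta$ is nondecreasing near $t_0$. The Lipschitz constant of $\theta^\tau-\langle\nabla\theta(t_0),\cdot\rangle$ tends to $0$ with $\tau$. If $\theta$ is convex on the whole space, then $\theta^\tau\le\theta$.

Let $\mathcal S$ be the set of germs of those members of $\mathcal C_m$ that can be built without maxima and with each piece $C^1$ near the value of its argument at $0$. It is a convex cone and contains the convex quadratic polynomials. By truncation, $\theta(u_1,\dots,u_k)\in\mathcal S$ whenever $k\le m$, $u_i\in\mathcal S$, and $\theta$ is convex, nondecreasing and $C^1$ merely near $u(0)$.

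**Lemma 2.** *If the germ of $f$ belongs to $\mathcal S$, then $\mathcal C_m$ supports $f$ at $0$.*

*Proof.* Take $g$ as in the definition of $\mathcal S$, with $g=f$ on some ball $B(0,r)$. Leave affine arguments unchanged, and replace each piece by its truncation about the value of its argument at $0$. Call the result $g^\tau\in\mathcal C_m$.

We claim that $g^\tau\le g$, that $g^\tau=g$ near $0$, and that the Lipschitz constant of $g^\tau-\langle\nabla g(0),\cdot\rangle$ tends to $0$ with $\tau$. These properties pass to sums. For a composition $\theta(u)$, monotonicity gives

$$\theta^\tau(u^\tau)\le\theta(u^\tau)\le\theta(u),$$

with equality near $0$. Moreover, $\theta^\tau(u^\tau)$ differs from $\langle\nabla\theta(u(0)),u^\tau\rangle$ by a function whose Lipschitz constant tends to $0$. The claim follows by induction on the construction, and it gives (i)–(iii) for small $\tau$. □

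Let $\mathcal P$ be the set of $C^2$ germs $h$ such that $h+q\in\mathcal S$ for every polynomial $q$ of degree at most two with $\nabla^2(h+q)(0)\succ0$. Put

$$\mathcal A=\mathcal P\cap(-\mathcal P).$$

**Lemma 3.**

(a) *$\mathcal A$ is a vector space containing the polynomials of degree at most two. Each member with positive definite Hessian at $0$ lies in $\mathcal S$.*

(b) *Let $h$ be a $C^2$ germ. Suppose that for each $\varepsilon>0$ there is $a\in\mathcal A$ with $h+a\in\mathcal S$ and $\|\nabla^2(h+a)(0)\|\le\varepsilon$. Then $h\in\mathcal P$.*

(c) *$\mathcal A$ contains all polynomials.*

*Proof.* (a) The set $\mathcal P$ contains the polynomials of degree at most two and is closed under positive multiples. Let $h_1,h_2\in\mathcal P$ and $\nabla^2(h_1+h_2+q)(0)\succ0$. Split $q=q_1+q_2$ so that $h_1+q_1$ and $h_2+q_2$ have the same Hessian at $0$. Both lie in $\mathcal S$, and so does their sum. Hence $\mathcal P$ is a convex cone and $\mathcal A$ is a vector space. For the last assertion take $q=0$.

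(b) Given $q$ with $\nabla^2(h+q)(0)\succ0$, choose $\varepsilon$ below the least eigenvalue of this matrix. Then $q-a\in\mathcal A$ has positive definite Hessian at $0$. By (a), $h+q=(h+a)+(q-a)\in\mathcal S$.

(c) If $l$ is linear, $k\ge3$ and $\delta>0$, then $\pm l^k+\delta(l+l^2)\in\mathcal S$. By (b), $l^k\in\mathcal A$. Powers of linear forms span the polynomials. □

Let $\mathcal B_m$ be the smallest algebra of $C^2$ germs that contains the polynomials and has the following property. It contains $\psi(u_1,\dots,u_k)$ whenever $k\le m$, the germs $u_i\in\mathcal B_m$ have positive definite Hessians at $0$, and $\psi$ is $C^2$ near $u(0)$.

The next lemma is the main step. It shows that subtraction, multiplication and nonmonotone outer functions can all be simulated within the rule.

**Lemma 4.** $\mathcal B_m\subset\mathcal A$.

*Proof.* Each member of $\mathcal B_m$ is reached from the polynomials by adjoining finitely many germs $\psi(u)$ in succession. So let $B\subset\mathcal A$ be an algebra containing the polynomials, and let $u_1,\dots,u_k\in B$, with $k\le m$, have positive definite Hessians at $0$. It suffices to prove

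$$b\,\psi(u)\in\mathcal A\qquad\text{for all }b\in B\text{ and all }C^2\text{ germs }\psi,\tag{3}$$

because these products span an algebra.

We may assume $u(0)=0$. Write $\psi$ as its Taylor polynomial of degree two plus a flat germ $\rho$. The polynomial contributes a member of $B$, so only $\rho$ needs attention. Put

$$e=\sum_i(u_i+u_i^2)\in B.$$

• *The case $b=1$.* For $\delta>0$, the function $\rho(t)+\delta\sum_i(t_i+t_i^2)$ is convex and nondecreasing near $0$. Since $u_i\in\mathcal S$ by Lemma 3(a),

$$\rho(u)+\delta e\in\mathcal S.\tag{4}$$

The germ $\rho(u)$ is flat, so the Hessian of (4) at $0$ is $\delta\nabla^2e(0)$. Lemma 3(b) gives $\rho(u)\in\mathcal P$. The same applies to $-\rho$. Hence $\rho(u)\in\mathcal A$ for every flat $\rho$.

• *The general case.* Let $b\in B$ satisfy $b(0)=0$ and $\nabla^2b(0)\succ0$, so that $b\in\mathcal S$. For $s>0$, (4) with $\delta=s^2$ shows that

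$$W=sb+s^{-1}\big(\rho(u)+s^2e\big)=s(b+e)+s^{-1}\rho(u)$$

belongs to $\mathcal S$. Since $W(0)=0$ and $t+t^2$ is convex and increasing near $0$, also $W+W^2\in\mathcal S$. Now

$$W+W^2=2(b+e)\rho(u)+\big[W+s^2(b+e)^2+s^{-2}\rho(u)^2\big].$$

The bracket lies in $\mathcal A$, because $B\subset\mathcal A$ and both $\rho$ and $\rho^2$ are flat. The gradient and Hessian of $W$ at $0$ are those of $s(b+e)$, so the Hessian of $W+W^2$ at $0$ is $O(s)$.

Lemma 3(b) gives $(b+e)\rho(u)\in\mathcal P$. Replacing $\rho$ by $-\rho$, we get $(b+e)\rho(u)\in\mathcal A$.

Finally, any $b'\in B$ with $b'(0)=0$ is the difference of two germs of the form $b+e$: take $b=b'+C|x|^2$ and $b=C|x|^2$ with $C$ large. Together with the first case, this proves (3). □

**Theorem 1 (Convex recomposition).** *Let $f$ be a superposition of order $d$ near a compact convex set $D\subset\mathbb R^n$, with $\nabla^2f\succ0$ on $D$. Then $f$ agrees on $D$ with a member of $\mathcal C_{d+1}$.*

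*Proof.* Fix a point of $D$ and move it to $0$. Let $s_1,\dots,s_k\in\mathcal B_{d+1}$ with $k\le d$, and let $\psi$ be $C^2$ near $s(0)$. For $q=C|x|^2$ with $C$ large, the $k+1$ germs

$$s_1+q,\ \dots,\ s_k+q,\ q$$

have positive definite Hessians at $0$, and $\psi(s)$ is a $C^2$ function of them. Hence $\psi(s)\in\mathcal B_{d+1}$.

Induction along (1) gives $f\in\mathcal B_{d+1}$. By Lemmas 4, 3(a) and 2, the class $\mathcal C_{d+1}$ supports $f$ at the chosen point. Lemma 1 completes the proof. □

**Remark 1.** In Lemma 4 it is enough to prove (3) for the powers of the adjoined function $\psi$. Hence every piece in Theorem 1 can be taken to be a truncation of a polynomial in its arguments and in one of the original $\psi_j$, composed with an affine map. Passing from local to global representations by compactness follows an idea of Helton and Nie (2010). We glue by maxima, which needs no auxiliary variables.

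### 3.2. Recomposition with composed constraints

**Theorem 2 (Recomposition with auxiliary variables).** *Under the assumptions of Theorem 1, $f$ agrees on $D$ with a member of $\mathcal M_d$.*

*Proof.* By Lemma 1, it suffices to show that $\mathcal M_d$ supports $f$ at a given point of $D$. After translations, this point is $0$, the solution $y(x)$ of (1) has $y(0)=0$, the $A_j$ are linear in $w=(x,y)$, and $\psi_j(0)=0$. Put

$$c_j(w)=y_j-\psi_j(A_jw)=l_j(w)-r_j(A_jw),$$

where $l_j$ is linear and $r_j$ is $\psi_j$ minus its linear part. The matrix $\partial c/\partial y$ is triangular with unit diagonal.

• *A strongly convex extension.* Choose $\mu$ so that $L=\ell+\sum\mu_jc_j$ has $\nabla_yL(0)=0$. Differentiating $f(x)=L(x,y(x))$ twice shows that $\nabla^2L(0)$ is positive definite on the tangent space $\bigcap_j\ker l_j$ of the graph of $y(\cdot)$. The germs $r_j^2$ are flat. By (F3), for large $C$ the function

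$$\Lambda(w)=L(w)+C\sum_j\big[l_j(w)^2-r_j(A_jw)^2\big]$$

has positive definite Hessian at $0$. It satisfies $\Lambda(x,y(x))=f(x)$ and $\nabla_y\Lambda(0)=0$. It also has the form $q(w)+\sum_j\rho_j(A_jw)$, with $q$ a strongly convex quadratic polynomial and each $\rho_j$ flat.

• *An exact penalty.* Choose $\delta>0$ so that $q_0=q-\delta\sum_j|A_jw|^2$ is still strongly convex. Then choose $M>0$ so small that the functions

$$\theta_j^\pm(t)=\delta|t|^2+\rho_j(t)\mp M\psi_j(t)$$

are convex near $0$. Replace them by truncations about $0$, and set

$$G_0(w)=q_0(w)+\sum_j\max\big\{\theta_j^+(A_jw)+My_j,\ \theta_j^-(A_jw)-My_j\big\}.$$

This function is strongly convex, has the form (2), and equals $\Lambda+M\sum|c_j|$ near $0$.

For small $x$ there is $\nu$ with $|\nu_j|\le M$ and $\nabla_y(\Lambda+\sum\nu_jc_j)=0$ at $(x,y(x))$. The smooth function $\Lambda+\sum\nu_jc_j$ is a local minorant of $G_0$ that touches it at this point. By convexity, $y(x)$ minimizes $G_0(x,\cdot)$. Thus the convex function $g_0(x)=\min_yG_0(x,y)$ equals $f$ on some ball $B(0,r)$.

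• *Control away from the point.* Given $\eta>0$, put $\eta'=\eta/\sqrt n$ and

$$g(x)=\min_{x',y}\big[G_0(x',y)+\langle\nabla f(0),x-x'\rangle+\eta'\|x-x'\|_1\big].$$

The minimum is attained by strong convexity, so $g\in\mathcal M_d$. The choices $x'=x$ and $x'=0$ give (ii) and (iii). Near $0$ we have $\|\nabla f(x)-\nabla f(0)\|_\infty\le\eta'$. There the inequality $g_0(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle$ yields $g(x)\ge f(x)$, which proves (i). □

**Remark 2.** Augmented Lagrangians and exact penalties are classical. Bertsekas (1979) studied local convexification that preserves separability. In the proof above, $l_j^2-r_j^2$ replaces the usual term $c_j^2$. Both vanish on the graph, but the former does not enlarge the pieces.

### 3.3. Sharpness

We first show that, up to third order and on some open set, a composed convex function is a sum of functions of few linear forms.

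**Lemma 5.** *Let $g\in\mathcal C_d$ and let $U\ne\emptyset$ be open. There are an open set $\emptyset\ne U'\subset U$ and maps $u^1,\dots,u^N$, each with at most $d$ components, all convex, with the following property. For almost every $x\in U'$, the derivatives $Du^j(x)$ exist and are surjective, and*

$$g(x+h)=a(h)+\sum_{j=1}^N\varphi_j\big(Du^j(x)h\big)+O(|h|^3),\tag{5}$$

*where the affine function $a$ and the functions $\varphi_j$ depend on $x$.*

*Proof.* We use induction on the construction of $g$, shrinking the open set finitely many times. Affine functions and sums are immediate. A maximum of two continuous functions equals one of them on a smaller open set.

Let $g=\theta(u)$. Among the points of $U$ where $u$ is differentiable, choose one at which the rank of $Du$ is largest. Let $\tilde u$ consist of components of $u$ whose gradients form a basis of the row space there. If the rank is zero, then $g$ is locally constant and we are done.

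Otherwise, complete $\tilde u$ by linear forms to a map $\Phi$ with invertible derivative at that point. By (F2), $\Phi$ is bi-Lipschitz from an open set $U_1\subset U$ onto a product $I\times J$ of open boxes, with $\tilde u$ as the $I$-coordinate.

By maximality of the rank, $\ker Du=\ker D\tilde u$ almost everywhere in $U_1$. Hence the Lipschitz map $u\circ\Phi^{-1}$ does not depend on the $J$-coordinate. So $g=\tilde\theta(\tilde u)$ on $U_1$ with $\tilde\theta$ locally Lipschitz, and

$$\nabla g(y)=D\tilde u(y)^{T}\,\nabla\tilde\theta(\tilde u(y))\quad\text{for almost every }y\in U_1.\tag{6}$$

Let $x$ satisfy (6) and be an Alexandrov point of $g$ and of the components of $\tilde u$. Put $p=\nabla\tilde\theta(\tilde u(x))$. Subtracting (6) at $x$ from (6) at $y$ gives

$$D\tilde u(y)^T\big(\nabla\tilde\theta(\tilde u(y))-p\big)=O(|y-x|).$$

Since $\Phi$ is bi-Lipschitz, it follows that $|\nabla\tilde\theta-p|\le Cr$ almost everywhere on $B(\tilde u(x),r)$ for small $r$. Therefore $\tilde\theta-\langle p,\cdot\rangle$ is $Cr$-Lipschitz on this ball. As $\tilde u(x+h)=\tilde u(x)+D\tilde u(x)h+O(|h|^2)$, we obtain

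$$g(x+h)=\langle p,\tilde u(x+h)\rangle+\varphi\big(D\tilde u(x)h\big)+O(|h|^3),$$

where $\varphi(k)=\tilde\theta(\tilde u(x)+k)-\langle p,\tilde u(x)+k\rangle$. Applying the induction hypothesis to the components of $\tilde u$ gives (5). □

Let $(\xi_l)$ be a sequence of unit vectors of $\mathbb R^d$ that has every unit vector as a cluster point. Define

$$\psi(t)=\sum_{l\ge1}4^{-5l/2}\cos\big(4^l\langle\xi_l,t\rangle\big).\tag{7}$$

Then $\psi$ is $C^2$, and it is bounded together with its first two derivatives. Write $\Delta_w\psi(t)=\psi(t+w)-\psi(t)$.

**Lemma 6.** *Let $t\in\mathbb R^d$ and let $w_1,\dots,w_N$ be unit vectors. There is no constant $C$ such that*

$$|\Delta_{rw_1}\cdots\Delta_{rw_N}\psi(t+k)|\le C(r+|k|)^3\tag{8}$$

*for all small $r>0$ and all small $k\in\mathbb R^d$.*

*Proof.* Suppose that (8) holds. Since $\psi$ is bounded, it then holds for all $k$ with a larger $C$. Take a Schwartz function $\chi$ with integral $1$ whose Fourier transform vanishes outside $B(0,1/2)$. For $r=4^{-l}$, consider

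$$\int\Delta_{rw_1}\cdots\Delta_{rw_N}\psi(t+ry)\,e^{-i\langle\xi_l,y\rangle}\chi(y)\,dy.$$

By (8), this integral is $O(r^3)$. On the other hand, every frequency $\pm4^{l'-l}\xi_{l'}$ other than $\xi_l$ is at distance at least $3/4$ from $\xi_l$. So the integral has modulus

$$\tfrac12\,r^{5/2}\prod_j\big|e^{i\langle\xi_l,w_j\rangle}-1\big|.$$

Along a subsequence, $\xi_l$ tends to a unit vector orthogonal to none of the $w_j$. The product then stays away from zero, a contradiction. □

**Theorem 3 (The additional variable is necessary).** *Let $d\ge1$. For $x=(a,b,c)\in(\mathbb R^d)^3$, put $s_i(x)=c_i+a_ib_i$ and*

$$f(x)=|x|^2+\varepsilon\,\psi(s(x)),$$

*with $\psi$ as in (7) and $\varepsilon>0$ small. Then $f$ is a superposition of order $d$ with $\nabla^2f\succ0$ on the closed unit ball, but $f$ agrees with no member of $\mathcal C_d$ on any nonempty open set.*

*Proof.* Only the last assertion needs proof. Suppose that $f=g\in\mathcal C_d$ on an open set $U\neq\emptyset$, and take $U'$ and $u^1,\dots,u^N$ from Lemma 5.

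• *For each $j$, $\ker Du^j(x)\not\subset\ker Ds(x)$ for almost every $x\in U'$.* Suppose that the inclusion holds on a set $E$ of positive measure, on which we may assume that $Du^j$ is surjective. Since $Ds$ has rank $d$ and $u^j$ has at most $d$ components, the two kernels coincide on $E$.

Let $v$ be the first component of $u^j$. On $E$, its gradient is a nonzero combination of the $\nabla s_i$. Comparing $c$-components gives

$$\nabla v(y)=Ds(y)^T\,\nabla_cv(y),\qquad\nabla_cv(y)\ne0\qquad(y\in E).$$

Choose a density point $x\in E$ that is an Alexandrov point of $v$, with matrix $H\succeq0$, and put $\lambda=\nabla_cv(x)$. Both sides of the identity have first-order expansions at $x$. They agree on a set of density one, so the expansions coincide:

$$Hh=\sum_i\lambda_i\nabla^2s_i\,h+Ds(x)^T(Hh)_c\qquad\text{for all }h.$$

For $h\in\ker Ds(x)$, this gives

$$\langle Hh,h\rangle=2\sum_i\lambda_i\,h_{a_i}h_{b_i}.$$

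The coordinates $h_a,h_b$ are arbitrary on this kernel, and $\lambda\ne0$. So the right side takes negative values, contrary to $H\succeq0$.

• *The contradiction.* Fix $x\in U'$ at which (5) holds and all the inclusions fail. Choose $v_j\in\ker Du^j(x)$ such that $w_j=Ds(x)v_j$ is a unit vector. Add three further vectors $v_j$ whose images $w_j$ are unit vectors.

Since $s$ is quadratic and $\nabla\psi$ is Lipschitz,

$$f(x+h)=q(h)+\varepsilon\,\psi\big(s(x)+Ds(x)h\big)+O(|h|^3)$$

for some quadratic polynomial $q$. The operator $\prod_j\Delta_{rv_j}$ annihilates $q$, the affine function in (5), and every term $\varphi_j(Du^j(x)h)$. Apply it to both expansions of $f(x+h)$. As $Ds(x)$ is surjective, we obtain (8) at $t=s(x)$, which contradicts Lemma 6. □

**Remark 3.** Theorems 2 and 3 show that composed constraints with auxiliary variables are strictly more expressive than composed objectives of the same order, even for strongly convex $C^2$ functions.

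Theorem 3 also shows that continuity of the $\psi_j$ cannot replace smoothness in Theorem 1. Indeed, every continuous function on a cube is built from addition and continuous functions of one variable (Kolmogorov, 1957).

Local linearization of superpositions goes back to Vitushkin and Henkin (1967). Annihilating functions of linear forms by directional operators is standard (Diaconis & Shahshahani, 1984).

Positive definiteness cannot be dropped either.

**Proposition 1.** *The function $f(X,y)=y^TX^{-1}y$, where $X\succ0$ is symmetric of order $m$ and $y\in\mathbb R^m$, is convex and is a superposition of order $1$. It agrees with no member of $\mathcal C_m$ on any nonempty open set.*

*Proof.* Convexity is classical, and $f$ is rational. The region $X\succ0$ is partitioned by the subspaces $F_\xi=\{y=X\xi\}$, $\xi\in\mathbb R^m$, which we call leaves. The function $f$ is linear on each leaf but is not affine on any ball. So it suffices to prove the following claim by induction on the construction of $v\in\mathcal C_m$.

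*If $v$ is affine on each leaf within a ball $U\subset\{X\succ0\}$, then $v$ is affine on a smaller ball.*

If a sum of convex functions is affine on a leaf, so is each summand. A maximum equals one of its terms on a smaller ball. It remains to treat $v=\theta(u)$.

For a nonaffine $u_i$, let $E_i$ be the set of $z\in U$ such that $u_i$ is affine on the part of the leaf through $z$ that lies in $U$. This set is closed in $U$, by continuity. Let $z\in U$ and $p\in\partial\theta(u(z))$. The function $v-\langle p,u\rangle$ is concave on the leaf through $z$ within $U$ and has a minimum at $z$. It is therefore constant there. Hence $p_i\ne0$ implies $z\in E_i$.

Pass to a smaller ball that, for each $i$, lies in $E_i$ or misses it. By induction, we can shrink it to a ball $U'$ on which the $u_i$ of the first kind are affine. For those of the second kind, $p_i=0$ for all $z\in U'$ and all $p\in\partial\theta(u(z))$. The subgradient inequality now shows that $v$ depends on $U'$ only through a space $\Lambda$ of linear forms with $\dim\Lambda\le m$.

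A nonzero linear form that vanishes on $F_\xi$ equals $\langle a,y\rangle-\operatorname{tr}(BX)$, with $a\ne0$ and $2B=a\xi^T+\xi a^T$. It determines $\xi$ by

$$\xi=2|a|^{-2}Ba-|a|^{-4}\langle a,Ba\rangle a.$$

This expression is smooth and homogeneous of degree zero. So the set of $\xi$ that arise from forms in $\Lambda$ is contained in a smooth image of a manifold of dimension at most $m-1$, and is null.

Choose $\xi$ outside this set such that $F_\xi$ meets $U'$. The forms in $\Lambda$ remain independent on $F_\xi$, and $v$ is affine on $F_\xi\cap U'$. Since $v$ depends only on these forms, it is affine on a nonempty open set. □

## 4. Stable strong duality without monotonicity or cone-convexity

Let $D\subset\mathbb R^n$ be compact and convex. Let $f_0,\dots,f_p$ be superpositions of order $d$ near $D$, with positive definite Hessians on $D$. For $x^*\in\mathbb R^n$, consider

$$(\mathrm P_{x^*})\qquad\inf\{f_0(x)-\langle x^*,x\rangle:\ x\in D,\ f_i(x)\le0,\ i=1,\dots,p\}.$$

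By Theorem 2, $f_i(x)=\min_{z_i}G_i(x,z_i)$ on $D$. Put $z=(z_0,\dots,z_p)$ and $w=(x,z)$. Write all the $G_i$ in the form (2), with disjoint index sets $I_i$ and a common list of pieces $\theta_j(A_jw)$.

Minimizing $G_0$ subject to $G_i\le0$ and $x\in D$ is an instance of (CCP) that satisfies its convexity and monotonicity assumptions. Its inner mapping is $w\mapsto(w,(\theta_j(A_jw))_j)$, and its outer functions are polyhedral.

For $\mu=(\mu_k)\ge0$ and $\kappa=(\kappa_j)$, put $\lambda_j=\sum_k\mu_k\beta_{kj}$ and

$$\Psi_{x^*}(\mu,\kappa)=\inf_{x\in D,\ z}\Big[\sum_k\mu_kb_k(w)+\sum_j\langle\kappa_j,A_jw\rangle-\langle x^*,x\rangle\Big]-\sum_j(\lambda_j\theta_j)^*(\kappa_j).$$

The bracket is affine in $w$, so the infimum reduces to linear equations and a value of the support function of $D$. The dual problem is the concave program

$$(\mathrm D_{x^*})\qquad\sup\Big\{\Psi_{x^*}(\mu,\kappa):\ \mu\ge0,\ \sum_{k\in I_0}\mu_k=1\Big\}.$$

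Its pieces do not depend on $x^*$.

**Lemma 7.** *Let $\alpha_0=1$ and $\alpha_1,\dots,\alpha_p\ge0$. Suppose that $\sum_i\alpha_iG_i(w)-\langle x^*,x\rangle$ attains its minimum over $\{w:x\in D\}$. Then this minimum equals*

$$\max\Big\{\Psi_{x^*}(\mu,\kappa):\ \mu\ge0,\ \sum_{k\in I_i}\mu_k=\alpha_i\ \text{for all }i\Big\}.$$

*This also holds with $D=\mathbb R^n$.*

*Proof.* By the Fenchel–Young inequality, no such value $\Psi_{x^*}(\mu,\kappa)$ exceeds the minimum.

Let $\bar w$ be a minimizer. All functions involved are finite and convex, so the subdifferential rules for sums, maxima and affine substitutions apply. They give weights $\mu_k\ge0$, supported on the terms active at $\bar w$, with $\sum_{I_i}\mu_k=\alpha_i$. They also give $\kappa_j\in\partial(\lambda_j\theta_j)(A_j\bar w)$ such that $\bar w$ minimizes the bracket in $\Psi_{x^*}$. For these multipliers the Fenchel–Young inequalities are equalities. □

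**Theorem 4 (Stable strong duality).** *Under the assumptions of this section, if the constraints are feasible, then $\operatorname{val}(\mathrm P_{x^*})=\operatorname{val}(\mathrm D_{x^*})$ for every $x^*\in\mathbb R^n$. If some $\hat x\in D$ satisfies $f_i(\hat x)<0$ for $i=1,\dots,p$, then every $(\mathrm D_{x^*})$ has a solution.*

*Proof.* Since $D$ is compact and the $f_i$ are convex on it, the minimax theorem gives

$$\operatorname{val}(\mathrm P_{x^*})=\sup_{\alpha\ge0}\ \min_{x\in D}\Big[f_0(x)+\sum_{i\ge1}\alpha_if_i(x)-\langle x^*,x\rangle\Big].$$

Under Slater's condition the supremum is attained. For each $\alpha$, the inner minimum equals the minimum in Lemma 7, and the latter is attained. Both assertions follow. □

**Corollary 1 (Farkas-type result).** *Under the Slater condition of Theorem 4, the following are equivalent for every $(x^*,r)\in\mathbb R^n\times\mathbb R$:*

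(a) *$x\in D$ and $f_1(x),\dots,f_p(x)\le0$ imply $f_0(x)-\langle x^*,x\rangle\ge r$;*

(b) *$\Psi_{x^*}(\mu,\kappa)\ge r$ for some feasible point $(\mu,\kappa)$ of $(\mathrm D_{x^*})$.*

*Proof.* Assertion (a) says that $\operatorname{val}(\mathrm P_{x^*})\ge r$. Apply Theorem 4. □

## 5. Applications

### 5.1. Nonconvex and DC problems with composed constraints

For DC objectives, Dang and Tran (2026) obtain a Toland-type formula, in which an outer infimum remains. For smooth data and nondegenerate perturbations, a single concave maximization suffices.

Let $f_0,\dots,f_p$ be superpositions of order $d$ on an open set $\Omega$, with no convexity assumed. Let

$$S=\{x\in\Omega:\ f_i(x)\le0,\ i=1,\dots,p\}$$

be nonempty and compact. Call $x^*$ *regular* if $f_0-\langle x^*,\cdot\rangle$ has a unique minimizer on $S$ and, at this minimizer:

- the gradients of the active constraints are linearly independent;
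- their multipliers are positive;
- the Hessian of the Lagrangian is positive definite on the common kernel of these gradients.

**Theorem 5 ($\mathcal V$-stable strong duality).** *Let $\mathcal V\neq\emptyset$ be a compact set of regular vectors. There is $g=\min_zG_0(\cdot,z)\in\mathcal M_d$ with $g\le f_0$ on $S$ such that, for all $x^*\in\mathcal V$,*

$$\min_{x\in S}\,[f_0(x)-\langle x^*,x\rangle]=\min_{x\in\mathbb R^n}[g(x)-\langle x^*,x\rangle]=\max\,(\mathrm D_{x^*}).$$

*Here $(\mathrm D_{x^*})$ is formed from $G_0$ alone, with $D=\mathbb R^n$.*

*Proof.* Fix $\bar x^*\in\mathcal V$, with minimizer $\bar x$, active set $J$ and multiplier $\bar\alpha$. Put

$$L_\alpha=f_0+\sum_{i\in J}\big(\alpha_if_i+Cf_i^2\big).$$

By (F3), we can choose $C>0$ and a closed cube $\Gamma\subset(0,\infty)^J$ centred at $\bar\alpha$ such that $\nabla^2L_\alpha(\bar x)\succ0$ for $\alpha\in\Gamma$.

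The proof of Theorem 2 shows that $\mathcal M_d$ supports $L_\alpha$ at $\bar x$ for each vertex $\alpha$ of $\Gamma$. Taking convex combinations, it does so for all $\alpha\in\Gamma$ with a common radius $r$. After decreasing $r$, we also have $L_\alpha\le f_0$ on $S\cap B(\bar x,r)$ for all $\alpha\in\Gamma$.

By uniqueness and compactness, there is $\eta>0$ such that

$$f_0(x)\ge f_0(\bar x)+\langle\bar x^*,x-\bar x\rangle+2\eta|x-\bar x|\qquad(x\in S\setminus B(\bar x,r)).$$

Take a smaller concentric cube $\Gamma'$ on which $|\nabla L_\alpha(\bar x)-\bar x^*|\le\eta$. For each vertex of $\Gamma'$, take a member of $\mathcal M_d$ that satisfies (i)–(iii) for $L_\alpha$ and this $\eta$. Let $\bar g$ be their maximum. Then $\bar g\le f_0$ on $S$, and $\bar g=\max_{\alpha\in\Gamma'}L_\alpha$ near $\bar x$.

If $x^*$ is close to $\bar x^*$, any minimizer $x$ for $x^*$ is close to $\bar x$. By linear independence, it has a multiplier $\alpha$ close to $\bar\alpha$. Thus $\alpha\in\Gamma'$, and $f_i(x)=0$ for $i\in J$. It follows that

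$$\bar g(x)=L_\alpha(x)=f_0(x),\qquad x^*=\nabla L_\alpha(x)\in\partial\bar g(x).$$

So the first equality of the theorem holds for $\bar g$ on a neighbourhood of $\bar x^*$.

Cover $\mathcal V$ by finitely many such neighbourhoods, and let $g$ be the maximum of the corresponding functions $\bar g$. Since $g\le f_0$ on $S$, the first equality holds on $\mathcal V$, and the minimum is attained. Lemma 7 gives the second. □

The construction uses the minimizers, so Theorem 5 is an existence result rather than a solution method.

### 5.2. Special case: elementary functions

Call a function *elementary* on an open set if, near each point, it is built from the coordinates and constants by finitely many of these operations: sums, products, $\exp$, $\sin$, $\cos$, $\arctan$, reciprocals of nonvanishing functions, and logarithms and real powers of positive functions.

**Theorem 6.** *Let $f$ be elementary near a compact convex set $D$, with $\nabla^2f\succ0$ on $D$. Then $f$ agrees on $D$ with a member of $\mathcal C_1$.*

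*Proof.* As in Theorem 1, it suffices to show that the algebra $\mathcal B_1$ is closed under the listed operations. Let $s\in\mathcal B_1$ and $q=C|x|^2$ with $C$ large. Both $s+q$ and $q$ have positive definite Hessians at $0$, and

$$e^s=e^{s+q}e^{-q},\qquad\sin s=\sin(s+q)\cos q-\cos(s+q)\sin q.$$

This covers $\exp$, $\sin$ and, by a shift, $\cos$.

If $s(0)>0$, the Hessian of $s(1+q)$ at $0$ is $\nabla^2s(0)+2Cs(0)I\succ0$, and

$$\log s=\log\big(s(1+q)\big)-\log(1+q).$$

Powers and reciprocals follow from $\exp$ and $\log$. Finally, near $0$,

$$\arctan s=\arctan\frac{s+q}{1-sq}-\arctan q.$$

The fraction lies in $\mathcal B_1$, and its Hessian at $0$ is $\nabla^2s(0)+2C(1+s(0)^2)I\succ0$. □

In particular, consider a feedforward network with sigmoid, $\tanh$ or softplus activations and weights of any sign. If its Hessian is positive definite on $D$, then on $D$ it is exactly a maximum of finitely many input convex networks with modified scalar activations.

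### 5.3. Illustrative example

Let $D=[-1,1]^3$, $s(x)=x_3+x_1x_2$ and $h(x)=4|x|^2+\sin s(x)$. On $D$ we have $|\nabla s|^2\le3$ and $\|\nabla^2s\|=1$, so $\nabla^2h\succeq4I$.

Use (CCD) with the given decomposition $f=\sin$, $F=s$, and $g$ equal to $4|x|^2$ on $D$ and $+\infty$ elsewhere. Since $\operatorname{dom}f^*=\{0\}$ and $f^*(0)=1$, the dual value is $-1$. However,

$$h(x)\ge4|x|^2-|x_3|-\tfrac12(x_1^2+x_2^2)\ge-\tfrac1{16}.$$

The gap is thus at least $15/16$.

After recomposition, Theorem 4 gives a dual that is exact and solvable for every linear perturbation and whose pieces have one variable. By Theorem 6, $h$ even agrees on $D$ with a member of $\mathcal C_1$.

Now replace $\sin$ by a small positive multiple of the function (7) with $d=1$. The resulting function agrees on $D$ with a member of $\mathcal C_2$ and with a member of $\mathcal M_1$, but with no member of $\mathcal C_1$.

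## 6. Conclusion

For $C^2$ superpositions with positive definite Hessian on a compact convex set, the monotonicity and cone-convexity assumptions of composed duality can always be arranged. The exact cost is one additional variable in the pieces. This cost disappears for elementary functions, and also when composed constraints with auxiliary variables are admitted. Under Slater's condition, such programs have stable strong duality with a dual assembled from low-dimensional conjugates. We leave open how many pieces are needed and which superpositions with singular Hessian can be recomposed.
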